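# Exact Proximal Newton Updates for Sparse Classification Can Simulate Polynomial-Space Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-efficient methods for sparse logistic regression rely on a fast local solver. The proxCSL method of Lu et al. takes a few proximal Newton steps per round, and its analysis shows only that these steps converge. We show that this guarantee cannot be strengthened to a bound polynomial in the input size, even at constant accuracy. We construct datasets with $O(K)$ samples and features, written with $\mathrm{poly}(K)$ bits, on which the solver starts from zero and stays more than $1/500$ above the optimal objective for $2^K$ steps. More generally, the solver can be made to iterate any Boolean circuit, so deciding whether it ever selects a given feature is PSPACE-hard. The same datasets work for grid search, Armijo backtracking with constant at most $1/2$, exact search on $[0,1]$, and unit steps. The results assume exact arithmetic and exactly solved subproblems. The penalty and the damping are exponentially small relative to the scale of the features.

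## 1 Introduction

When a dataset is split across many machines, each exchange of information is costly. Surrogate likelihood methods [2–4] keep the number of exchanges low. In each round they collect one global gradient and then optimize a corrected local objective on a single machine. For sparse models this local problem is nonsmooth, and its solver matters.

Lu et al. [1] propose proxCSL, which solves the local problem with the proximal Newton iteration used in GLMNET and LIBLINEAR [5, 6]. Their Theorem 2 shows that the solver converges. They run ten outer steps per round, find no gain from running a hundred, and observe that the number of nonzeros settles quickly.

One would like a theorem behind these observations. A modest goal is that polynomially many outer steps bring the objective within a small constant of its minimum. The ellipsoid method reaches such accuracy in polynomial time, so the problem itself is no obstacle.

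In this work we show that the goal is unattainable. We first prove that proximal Newton, started from zero on a suitable unweighted dataset, reproduces the supports visited by a combinatorial working-set iteration (Theorem 1). We then program that iteration. A binary counter gives an exponential lower bound at accuracy $1/500$ (Theorem 2). Adding memory and logic shows that the set of features the solver visits is PSPACE-hard to predict (Theorem 3). With a cap on the outer steps per round, the lower bound also applies to communication rounds, even when all partitions are identical.

Throughout, subproblems are solved exactly, as in the convergence proof of [1]. The line search must accept a full step that is best on its segment and passes the Armijo test. With features in $[-1,1]$, the penalty and the permitted damping are exponentially small.

## 2 Background and Related Work

### 2.1 Sparse logistic regression

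A sample $x$ with label $0$ has the same loss as $-x$ with label $1$. We therefore describe each sample by its *margin* $x^\top w$ and write

$$\mathcal L(w)=\frac1n\sum_{i=1}^n \ell(x_i^\top w)+\lambda\|w\|_1,\qquad \ell(m)=\ln(1+e^{-m}).$$

### 2.2 Communication-efficient updates

A proxCSL round centered at $\hat w$ minimizes the local objective plus a linear gradient correction and a damping term. If every partition holds the same data, the correction vanishes and the round minimizes

$$J(w)=\mathcal L(w)+\tfrac{\alpha}{2}\|w-\hat w\|_2^2 .$$

An *outer step* at $w$ replaces each logistic loss in $J$ by its second-order Taylor polynomial at $w$. Let $w^+$ be the exact minimizer of this model, and put $\delta=w^+-w$. The next iterate is $w+\eta\delta$, where a line search chooses $\eta\in[0,1]$.

**Definition 1.** A *run with damping at most $\alpha_0$* is a sequence of outer steps starting from $w=0$. Each step may use any $\alpha\in[0,\alpha_0]$, and any iterate produced so far as its center.

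Taking $\alpha=0$ gives ordinary proximal Newton on $\mathcal L$. Let $J_0$ be the smooth part of $J$, and let $\Delta=\nabla J_0(w)^\top\delta+\lambda(\|w^+\|_1-\|w\|_1)$.

**Definition 2.** A line search is *standard* if it returns $\eta=1$ whenever

$$J \text{ is strictly decreasing from } w \text{ to } w^+\quad\text{and}\quad J(w^+)-J(w)\le \Delta/2. \tag{1}$$

This covers the rule of [1], which takes the best of $1,\frac12,\dots,2^{-20}$. It also covers exact minimization over $[0,1]$, Armijo backtracking with constant at most $1/2$, and unit steps.

### 2.3 Complexity of Newton-type methods

Global and fast local convergence of proximal Newton methods are established in [7, 8]. Global rates appear in [9, 10]. On a fixed damped objective with bounded features, these rates are polynomial in $1/\alpha$, which can be exponential in the input size. Recent experiments still rank the LIBLINEAR solver among the best available [11].

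Newton's method can be slow or fail on specially designed objectives [12, 13], but those objectives are not logistic losses. Oracle lower bounds for second-order methods [14] need a dimension at least as large as the number of steps, so they cannot be exponential in the dimension.

### 2.4 Hard instances for pivoting methods

Exponential examples are known for the simplex method [15], the Lasso path [16], and the algorithms of Wolfe and of Lawson and Hanson [17, 18]. Predicting the path of the simplex method is NP-hard [19], and PSPACE-complete for certain pivot rules [20, 21]. Online gradient descent can also simulate polynomial-space computation, by processing a designed sequence of examples [22]. Our solver instead descends on one fixed convex objective when $\alpha=0$.

We borrow two ideas from this literature. Counters that keep postponing a profitable move come from Friedmann [23]. Iterating a circuit with a clock and two alternating copies of the state follows Fearnley and Savani [21].

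## 3 A hard dataset for the proximal solver

A proximal Newton step may change every coordinate at once, so we must stop it from jumping to the solution. We attach to each coordinate a sample called a *brake*. When the coordinate is zero, the brake has a tiny loss but a large curvature. Once the coordinate is slightly positive, the curvature disappears. A zero coordinate thus needs one step to be released before it can move freely. This produces the following iteration.

**Working sets.** Let $h(z)=\frac12\|Az\|_2^2-a^\top z+\text{const}$ on $\mathbb R^D$, with $A$ and $a$ integer. Starting from $W_0=\emptyset$, define

$$z_t=\arg\min\{h(z): z\ge0,\ \operatorname{supp} z\subseteq W_t\},\qquad W_{t+1}=\operatorname{supp}z_t\cup\{i:\partial_ih(z_t)<0\}.$$

**Definition 3.** Step $t$ is *$\Lambda$-regular* if

- the columns of $A$ indexed by $W_t$ are linearly independent,
- $\partial_ih(z_t)\neq0$ whenever $z_{t,i}=0$, and
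- $\|\nabla h(z_t)\|_\infty\le0.6\Lambda$.

**Networks.** A *network* is a list of units $v=1,\dots,U$. Unit $v$ has a variable $x_v$ and a *target* $g_v$, an integer affine function of $x_1,\dots,x_{v-1}$. A unit is either *plain* or *locked*. A locked unit also has a variable $b_v$ and a *signal* $\sigma_v$, an integer affine function of $x_1,\dots,x_U$.

For a large integer $B$, put $\omega_v=B^{2(U-v+1)}$, $M=B^{2U+1}$ and $E=BM$. The network defines

$$h=\frac12\sum_v\omega_v(x_v-g_v)^2+\frac12\sum_{v\text{ locked}}(b_v-Mx_v-\sigma_v)^2 .$$

A network may also have one *exit pair*. This consists of two more variables $x_0,b_0$ and a signal $\sigma_0$, and it adds the term

$$\tfrac12\big(4E(b_0-x_0)-\sigma_0\big)^2-E(x_0+b_0).$$

We collect all variables in $z$. Each square gives one row of $A$, and the row of the first unit shows that $A\mathbf 1\ne0$.

**Samples.** Given $(A,a)$ and a positive integer $\Lambda$, we build a dataset with weights $w=(z,\beta,\gamma)\in\mathbb R^{D+2}$. It depends on a large integer $R$ and a rational $\theta\in[R^{-2},R^{-1}]$. Set

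$$\mu=\theta^2,\qquad \lambda=\Lambda\mu,\qquad L=\lceil\log_2(R^3/\mu)\rceil,\qquad \bar m=L\ln2 .$$

| Group | Margins |
|---|---|
| Quadratic | $\theta A_jz$ and $-\theta A_jz$, twice each, for every row $A_j$ |
| Anchor | $\beta,\ \beta,\ -\beta$ |
| Brakes | $m_i=L\beta+R^2(z_i+\gamma/D)$ for $i=1,\dots,D$ |
| Linear | $n_0$ copies of $(2\mu/n_0)(a+\Lambda\mathbf 1)^\top z$ |

Here $n_0$ is the number of samples in the first three groups, so $n=2n_0$. The quadratic and linear groups reproduce $h$ and cancel the penalty on $z\ge0$. The anchor fixes the offset of the brakes. The coordinate $\gamma$ holds $z$ at zero while that offset is reached.

**Scaling.** In the proofs, $\mathcal L$ and $J$ use the sum of the losses. To return to the average, with features in $[-1,1]$, divide the features by $R^2$, the penalty by $nR^2$ and the damping by $nR^4$. This multiplies every iterate by $R^2$ and divides objective values by $n$.

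## 4 Theoretical Results

We first describe one working-set step on a network. Fix a working set $W$. The *state* of a locked unit, or of the exit pair, is the subset of $\{x,b\}$ that it has in $W$. Define $\bar x\in\{0,1\}^U$ recursively: $\bar x_v=1$ exactly when all variables of unit $v$ lie in $W$ and $g_v(\bar x)>0$. We call such a unit *on*. In the next lemma, targets and signals are evaluated at $\bar x$.

**Lemma 1.** *Suppose every target is $1$ or negative, and every locked unit falls in one of the following cases.*

| Case | Condition | Next state |
|---|---|---|
| (a) | the unit is on | $\{x,b\}$ |
| (b) | the unit is off, $x\in W$, $\sigma<0$ | $\{x,b\}$ if $g=1$, and $\{x\}$ if $g<0$ |
| (c) | $b\notin W$, $\sigma>0$ | $\{b\}$ |
| (d) | the state is $\{b\}$, $\sigma<0$ | $\{x\}$ |

*Suppose the exit pair, if present, has $\sigma_0=\pm1$ and falls in case (c) or (d). Then the step is $10E$-regular and the next states are as listed. A plain unit is in the next working set exactly when its target is $1$. This holds for all $B\ge B_0$, where $B_0$ is independent of $W$ and computable from the network in polynomial time.*

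*Proof.* Write $r_v=x_v-g_v$ and $\rho_v=b_v-Mx_v-\sigma_v$, with $\rho_v=0$ for plain units. Then

$$\partial_{b_v}h=\rho_v,\qquad \partial_{x_v}h=\omega_v(r_v+\epsilon_v)-M\rho_v .$$

Here $\epsilon_v$ is a linear combination of the residuals, including that of the exit pair, whose coefficients tend to $0$ as $B\to\infty$.

We construct the minimizer. Its support will consist of all variables of the units that are on, together with $x_v$ for each unit in case (b). Set the other variables to zero and require the gradient to vanish on this support.

In case (a), this determines $b_v$ through $\rho_v=0$. Take as the remaining unknowns $x_v$ for the units that are on, and $\tilde x_v=Mx_v$ in case (b). All residuals are affine in these unknowns, with coefficients that converge as $B\to\infty$. The equations are

$$r_v+\epsilon_v=0\quad(v\text{ on}),\qquad \rho_v=\frac{\omega_v}{M}(r_v+\epsilon_v)\quad(\text{case (b)}).$$

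Their limit is the triangular system $x_v=g_v(x)$, $\tilde x_v=-\sigma_v(x)$, in which the units that are off have $x_v=0$. Hence $x\to\bar x$ and $\tilde x_v\to-\sigma_v(\bar x)>0$. For large $B$ the solution is therefore positive on the proposed support.

Off the support, the gradient behaves as follows.

- For a plain unit that is off, $\partial_{x_v}h/\omega_v\to-g_v$.
- In case (b), $M\,\partial_{b_v}h/\omega_v\to-g_v$.
- In cases (c) and (d), $\partial_{x_v}h/M\to\sigma_v$ and $\partial_{b_v}h\to-\sigma_v$.
- For the exit pair, $\partial_{x_0}h/E\to4\sigma_0-1$ and $\partial_{b_0}h/E\to-4\sigma_0-1$.

All these limits are nonzero, and they are positive for the variables in $W$. So the constructed point is the restricted minimizer, and the signs give the stated next working set. They also give $\|\nabla h\|_\infty<6E$. Since $W$ contains at most one exit variable, its columns belong to a nonsingular triangular submatrix of $A$.

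It remains to bound $B$. By Cramer's rule, each inequality used above asserts the sign of a ratio of integer polynomials in $B$. Expanding the determinants bounds their coefficients by $2^{\mathrm{poly}}$ in the size of the network, uniformly in $W$. By Cauchy's root bound, none of these signs changes beyond some $B_0=2^{\mathrm{poly}}$. ∎

Cases (c) and (d) show how a lock works. While its signal alternates in sign, its two variables take turns in the working set, and the unit stays off. Two negative signals in a row release both variables if the target is $1$.

We use this to build a *counter* with units $u_K,c_K,\dots,u_1,c_1$, in that order. The units $u_2,\dots,u_K$ are locked and the others are plain. We use a unit's name for its variable $x$, and write $q_k=u_k-c_k$ and $q=\sum_kq_k$. The targets and signals are

$$g(u_k)=1-2\sum_{j>k}q_j,\qquad g(c_k)=2u_k-1,\qquad \sigma_k=2\sum_{j<k}(1-u_j)-1-2Kq .$$

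**Lemma 2.** *The counter meets the hypotheses of Lemma 1 at every step. At time $2\nu$, for $0\le\nu<2^K$, both $\bar u_k$ and $\bar c_k$ equal the $k$-th lowest bit of $\nu$. At time $2\nu+1$, for $\nu<2^K-1$, we have $\bar q_j=1$ for the lowest zero bit $j$ of $\nu$, and all other $\bar q_k$ are zero. From time $2^{K+1}-2$ on, the working set is constant.*

*Proof.* We show by induction that at time $2\nu$:

- a level with bit $1$ has all its variables in the working set;
- a level with bit $0$ has only the variable $u_k$ there if $k\ge2$ and $\nu>0$, and has none otherwise.

This holds for $\nu=0$, and it gives the stated values at time $2\nu$.

Let $j$ be the lowest zero bit of $\nu$. At time $2\nu$ every $u_k$ has target $1$, and $\sigma_k$ is negative for $k\le j$ and positive for $k>j$. Levels with bit $1$ are unchanged. All variables of unit $u_j$ enter the working set, by case (b) or, if $j=1$, by the rule for plain units. Zero levels above $j$ move to state $\{b\}$ by case (c).

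At time $2\nu+1$, unit $u_j$ is on and $c_j$ is off. Every unit below level $j$ then has target $-1$ and is off. Thus $\bar q=\bar q_j=1$, and all signals are negative. Now $c_j$ enters, and the plain units below level $j$ leave. The locked units below $j$ move to $\{x\}$ by case (b), and the zero levels above $j$ do so by case (d). This is the configuration for $\nu+1$.

When all bits are $1$, every unit is on and nothing changes. ∎

The counter's targets and signals involve only its own units. Lemma 2 therefore remains valid when further units or an exit pair are appended, for as long as these also meet the hypotheses of Lemma 1.

We next transfer the working-set iteration to logistic regression. By Cramer's rule, we can compute from $(A,a,\Lambda)$ an integer $\Gamma\ge2$ of polynomial bit length with two properties.

- It bounds $\Lambda$ and the dimensions and entries of $A$ and $a$.
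- At a regular step, the nonzero entries of $z_t$ and $\nabla h(z_t)$ have magnitude in $[1/\Gamma,\Gamma]$, and $\|(A_P^\top A_P)^{-1}\|\le\Gamma$ for $P=\operatorname{supp}z_t$.

Take $R=\Gamma^C$ for a sufficiently large absolute constant $C$, and $\alpha_0=2^{-\lceil\log_2R\rceil^3}$. From here on, $O(\cdot)$ in estimates hides a fixed power of $\Gamma$, and $o(1)$ tends to zero as $C$ grows. A quantity is *negligible* if it is at most $\alpha_0R^{c\ln R}$ for an absolute constant $c$.

**Theorem 1.** *Suppose $A\mathbf 1\ne0$ and the steps $0\le t<T$ are $\Lambda$-regular, where $1\le T\le\infty$. One can compute $\theta$ and an integer $\tau$ in polynomial time so that the following holds on the dataset of Section 3. In every run with a standard line search and damping at most $\alpha_0$:*

1. *iterates $0,\dots,\tau$ have $z=0$;*
2. *for each finite $t\le T$, iterate $\tau+1+t$ has $0\le z\le2\Gamma$ and $\operatorname{supp}z=W_t$.*

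*Proof.* The iterates found below have $\|w\|=O(1)$, all margins at least $-1$, and $\beta\in\{0\}\cup[0.6,0.8]$. We use these facts inductively.

**Optimality conditions.** For $z=O(1)$, Taylor expansion of $\ell$ at $0$ shows that the quadratic and linear groups sum to

$$\text{const}+\mu\big(h(z)-\Lambda\mathbf 1^\top z\big)+O(\mu^2), \tag{2}$$

with the same error in the first two derivatives.

The Taylor polynomial of $\ell$ at $m$ is bounded below by $-e^{-m}/2$. Comparing the model at $w^+$ and at $w$ therefore gives $\lambda\|w^+\|_1=O(1)$. Hence the damping gradient $\alpha(w^+-\hat w)$ is negligible.

Define the force of brake $i$ as

$$\pi_i=\frac{R^2}{\mu}\Big(\ell'(m_i)+\ell''(m_i)(m_i^+-m_i)\Big).$$

For $z^+\ge0$ and $\gamma^+\le0$, the optimality conditions in $z$ and $\gamma$ are

$$\partial_ih(z^+)+e_i(z^+)+\pi_i\ \begin{cases}=0&\text{if }z_i^+>0,\\ \in[0,2\Lambda]&\text{if }z_i^+=0,\end{cases} \tag{3}$$

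$$\frac1D\sum_i\pi_i+e_0\ \begin{cases}=\Lambda&\text{if }\gamma^+<0,\\ \in[-\Lambda,\Lambda]&\text{if }\gamma^+=0.\end{cases} \tag{4}$$

Here each $e_i$ is affine with coefficients $O(R^{-2})$, and $e_0$ is negligible.

In these conditions we hold $\beta^+$ and the damping gradient fixed at their true values. The remaining problem in $(z,\gamma)$ is strictly convex, because $A\mathbf 1\ne0$ makes the corresponding data columns independent. Any point satisfying (3) and (4) is thus the true solution.

**The anchor.** The anchor loss $\phi(\beta)=2\ell(\beta)+\ell(-\beta)$ is minimized at $\ln2$. On $[0,0.8]$ we have $0.64\le\phi''\le0.75$ and $-0.75\le\phi'''\le0$. Its Newton map $\mathcal N$ therefore satisfies $\mathcal N(0)=2/3$ and

$$0\le\ln2-\mathcal N(\beta)\le(\beta-\ln2)^2\qquad\text{for }\beta\in[0.6,0.8].$$

Optimality in $\gamma$ gives $|\sum_i\pi_i|\le2D\Lambda$, whatever the sign of $\gamma^+$. The brakes therefore contribute $o(1)\lambda$ to the condition for $\beta$, and $|\beta^+-\mathcal N(\beta)|\le2\lambda$.

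Under full steps, it follows that $\beta\in[0.66,\ln2+2\lambda]$ after the first step, and that $\beta$ never decreases by more than $5\lambda$. By quadratic convergence, $|\beta-\ln2|\le3\lambda$ after fewer than $\frac12\ln R$ steps. Every later step preserves this bound.

**Choice of $\theta$.** Put $\zeta=\lambda/R^2$ and define $y_0=0$, $y_{t+1}=\Phi(y_t)$, where

$$\Phi(y)=y+\frac{\zeta-\ell'(y)}{\ell''(y)}=y+1+e^{-y}+\zeta(e^y+2+e^{-y}).$$

For $y\ge0$, $\Phi$ is increasing in both $y$ and $\zeta$. So $\zeta e^{y_t}$ is continuous and increasing in $\theta$.

First take $\theta=R^{-2}$. The sequence $\zeta e^{y_t}$ starts in $[R^{-6},R^{-5}]$. While it is at most $2$, each step multiplies it by a factor between $e$ and $e^{10}$. Approximate computation thus finds an index $\tau\in[\frac12\ln R,7\ln R]$ with $1\le\zeta e^{y_\tau}\le\ln R$.

Keep this $\tau$. At $\theta=R^{-1}$ we have $\zeta e^{y_\tau}\ge R^2$, so some intermediate $\theta$ satisfies

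$$1.2\ln R\le\zeta e^{y_\tau}\le1.4\ln R. \tag{5}$$

Where $\zeta e^y\le2\ln R$, both partial derivatives of $\Phi$ are at most $R^7$. Errors therefore grow by at most $R^{c\ln R}$ over $\tau$ steps. Bisection finds a suitable rational $\theta$ in polynomial time, if we stop each evaluation once $\zeta e^{y_t}$ exceeds $2\ln R$.

Since $\zeta e^{\bar m}\in[\Lambda R,2\Lambda R]$, condition (5) implies

$$0.98\ln R\le\bar m-y_\tau\le1.02\ln R. \tag{6}$$

**The first $\tau+1$ steps.** We claim that for $1\le t\le\tau$, iterate $t$ has $z=0$, $\gamma<0$, and common brake margin $y_t$ up to a negligible error.

With $z^+=0$ and $\gamma^+<0$, condition (4) says that every $\pi_i$ equals $\Lambda-e_0$. This is the recursion $\Phi$ with a negligible change in $\zeta$. Condition (3) holds because $\|\nabla h(0)\|_\infty\le0.6\Lambda$. The sign of $\gamma^+$ is consistent, since (6) and $\bar m\le7\ln R+1$ give $y_t<0.9\bar m$, whereas $L\beta^+\ge0.95\bar m$.

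At step $\tau+1$, try $z^+=0$ and $\gamma^+=0$. The new brake margin is $\bar m+o(1)$, so (5) and (6) give

$$\frac{\pi_i}{\Lambda}=(1+o(1))\frac{\bar m-y_\tau}{\zeta e^{y_\tau}}\in[0.65,0.9].$$

Both (3) and (4) hold.

We must also check (1) for these steps. Let $\chi(\eta)$ be $J$ minus its model at $w+\eta\delta$, so that $\chi(0)=\chi'(0)=0$. Writing $m$ for the common brake margin,

$$\chi''(\eta)=D(m^+-m)^2\big[\ell''(m+\eta(m^+-m))-\ell''(m)\big]+\delta_\beta^2\big[\phi''(\beta+\eta\delta_\beta)-\phi''(\beta)\big].$$

Both $\ell''$ and $\phi''$ decrease on $[0,\infty)$, and $m^+-m\ge1$. The first term is thus nonpositive. For $\eta\ge\frac12$ it is at most $-\ell''(m)/20\le-\mu R^{-3}/60$. The second term is at most $(5\lambda)^3=O(\mu R^{-4})$. Hence $\chi(1)<0$ and $\chi'(1)<0$.

The model has nonpositive left derivative at $\eta=1$. Its optimality condition also gives $\Delta\le-\delta^\top H\delta$, where $H$ is its Hessian. So the model changes by $\Delta+\frac12\delta^\top H\delta\le\Delta/2$. Since $J$ is convex, (1) follows, and the full step is taken.

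**One working-set step.** Say that $w$ *encodes* $W$ if $\gamma=0$, $|\beta-\ln2|\le3\lambda$, $z_i=0$ for $i\notin W$, and $R^{-3/2}\le z_i\le2\Gamma$ for $i\in W$. Iterate $\tau+1$ encodes $W_0=\emptyset$.

Suppose $w$ encodes $W_t$ with $t<T$. We show that $w^+$ encodes $W_{t+1}$. Take $\gamma^+=0$. For $i\in W_t$ we have $m_i\ge\sqrt R$, so $\pi_i$ is affine in $z_i^+$ with negligible coefficients. For $i\notin W_t$ we have $m_i=\bar m+o(1)$, so

$$\pi_i=\kappa Rz_i^++O(1/R)\qquad\text{for some }\kappa\in[\tfrac13,2].$$

Let $P=\operatorname{supp}z_t$ and $V=\{i:\partial_ih(z_t)<0\}$. Then $W_{t+1}=P\cup V$, and $V$ is disjoint from $W_t$ because $z_t$ is optimal. Set $z^+=0$ outside $P\cup V$.

In the unknowns $z_P^+$ and $\xi=\kappa Rz_V^+$, the equalities in (3) form an $O(1/R)$ perturbation of the linear system

$$\nabla_Ph(z_P^+,0)=0,\qquad \xi=-\nabla_Vh(z_P^+,0).$$

This system is block triangular, and its inverse has norm $O(1)$. Therefore

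$$z^+=z_t+O(1/R),\qquad \xi=-\nabla_Vh(z_t)+O(1/R).$$

In particular $R^{-3/2}\le z_i^+\le2\Gamma$ on $P\cup V$. For every other $i$ we have $\pi_i=O(1/R)$ and $\partial_ih(z_t)\in[1/\Gamma,0.6\Lambda]$, so (3) holds. Every $|\pi_i|$ is at most $0.6\Lambda+O(1/R)$, so (4) holds. Thus $w^+$ encodes $W_{t+1}$.

**The line search.** If $W_{t+1}=W_t$, every point of the segment encodes this set, and the choice of $\eta$ does not matter.

Otherwise, let $\Sigma$ be the sum of $|\delta_i|$ over the symmetric difference of the two sets, so $\Sigma\ge R^{-3/2}$. On that difference, $\partial_ih(z^+)$ and $\delta_i$ have opposite signs, and $|\partial_ih(z^+)|\ge1/(2\Gamma)$. On $P$, condition (3) gives $\partial_ih(z^+)=O(R^{-2})$. Elsewhere $\delta_i=0$. Hence

$$\nabla h(z^+)^\top\delta_z\le-\Sigma/(3\Gamma). \tag{7}$$

Put $\psi(\eta)=J(w+\eta\delta)/\mu$. The penalty is linear on the segment, so $\Delta=\mu\psi'(0)$, and the penalty on $z$ cancels the term $-\mu\Lambda\mathbf 1^\top z$ in (2). Apart from the brakes, $\psi$ therefore equals $\text{const}+h(z+\eta\delta_z)$ up to $O(R^{-2})$ in value and derivative. Here the anchor and the penalty on $\beta$ contribute $O(\lambda^2/\mu)=O(R^{-2})$.

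The brakes add $O(R^{-3})$ to the value. They add $O(R^{-2})$ to $\psi'(0)$, because $\delta_i=O(1/R)$ on $V$, and they add $O(\Sigma/R)$ to $\psi'(1)$. By (7), $\psi'(1)<0$. Since $h$ is quadratic, we also obtain

$$\psi(1)-\psi(0)=\tfrac12\psi'(0)+\tfrac12\nabla h(z^+)^\top\delta_z+O(R^{-2})<\tfrac12\psi'(0).$$

So (1) holds and the next iterate is $w^+$. This completes the induction. ∎

## 5 Results

### 5.1 Objective gap across iterations

We now use the counter to delay a large decrease in the objective. The exit pair offers that decrease, but only when both of its variables move together.

**Theorem 2.** *For every $K\ge2$ there are a dataset with $30K+8$ samples in $[-1,1]^{3K+3}$, a penalty $\lambda>0$ and a threshold $\alpha_0>0$, all of bit length $\mathrm{poly}(K)$, with the following property. In every run with a standard line search and damping at most $\alpha_0$, the iterates satisfy*

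$$\mathcal L(w^{(t)})-\min\mathcal L>\frac1{500}\qquad\text{for all }t\le2^K .$$

*Proof.* Append to the counter an exit pair with signal $\sigma_0=1-2q$. By Lemma 2, this signal is $1$ at even times and $-1$ at odd times, up to time $T=2^{K+1}-2$. The exit pair thus alternates between cases (c) and (d), and Theorem 1 applies with $\Lambda=10E$. The matrix $A$ has $3K$ rows and $3K+1$ columns, which gives the stated sizes.

We work with the summed objective. Let $C_0$ be $\phi(\ln2)$ plus $\ln 2$ for each quadratic or linear sample. Up to iterate $\tau+1+T\ge2^K$ we have $z=O(1)$. The brakes and the penalty are nonnegative, so by (2) the objective there is at least $C_0-O(\mu)$.

For comparison, take $\beta=\ln2$, $\gamma=0$, $x_0=b_0=s>0$, and all other coordinates zero. Then $Az=0$ and $a^\top z=2Es$. The linear samples have margin $m=44E\mu s/n_0$, and the penalty on $z$ is $20E\mu s=\frac5{11}n_0m$. The brakes and the penalty on $\beta$ total $O(\mu)$.

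Choose $s$ so that $m=2/11$. Since $\ell(m)\le\ln2-m/2+m^2/8$, the objective at this point is at most

$$C_0+n_0\Big(-\frac m{22}+\frac{m^2}8\Big)+O(\mu)=C_0-\frac{n_0}{242}+O(\mu).$$

Dividing by $n=2n_0$ leaves a gap of at least $1/484-O(\mu)>1/500$. The scaling in Section 3 completes the proof. ∎

### 5.2 Predicting the selected features

The counter can also serve as the clock of an arbitrary computation.

**Theorem 3.** *Fix any standard line search. Given a rational dataset with features in $[-1,1]$, a rational $\lambda>0$ and an index $j$, it is PSPACE-hard to decide whether some iterate of the undamped run has $w_j\ne0$. The reduction also outputs $\alpha_0>0$ such that all runs with damping at most $\alpha_0$ give the same answer.*

*Proof.* We reduce from circuit iteration. Given a circuit $\mathcal C:\{0,1\}^{k_1}\to\{0,1\}^{k_1}$, let $s_0=0$ and $s_{l+1}=\mathcal C(s_l)$. The question is whether some $s_l$ has first bit $1$. This is PSPACE-hard, because $\mathcal C$ can be the transition function of a polynomial-space machine whose first bit records acceptance. Every state of the orbit occurs with $l<2^{k_1}$. We may assume that $\mathcal C$ consists of NOR gates and that each output is a gate.

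**The network.** Choose the least $k_0\ge2$ such that $2^{k_0}-2$ is at least the depth of $\mathcal C$. Take a counter with $K=k_0+k_1$ levels and no exit pair. Append the following units, in order.

1. Two banks of locked units $X_i^0$ and $X_i^1$, for $1\le i\le k_1$. Their targets are
$$g(X_i^0)=1-2q_{k_0}-2u_K,\qquad g(X_i^1)=1-2\sum_{k>k_0}q_k-2u_K .$$
Both have signal $\sigma_{k_0}+2(1-f_i)-2Ku_K$, where $f_i$ is the unit for the $i$-th output gate.
2. One plain unit for each gate, in topological order. Its target is $1$ minus twice the sum of its inputs. The $i$-th input of the circuit is $X_i^0+X_i^1$.
3. A plain unit $o$ with target $2(X_1^0+X_1^1)-1$.

**The simulation.** Let epoch $l$ consist of the times from $l2^{k_0}-1$ to $(l+1)2^{k_0}-2$, with epoch $0$ starting at time $0$. Unit $u_K$ is off throughout the epochs $l<2^{k_1}$. We claim that in each such epoch, the units that are on in bank $l\bmod2$ spell $s_l$, and the other bank is entirely off.

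This is true at time $0$, when every bank unit is in case (c). Assume it holds at the start of epoch $l$. After the first time of the epoch, Lemma 2 shows that both banks have target $1$, so units that are on stay on.

The bank signals are negative at odd times. They are positive at all even times of the epoch except possibly the last, because one of the lowest $k_0-1$ counter bits is then zero. Units that are off therefore alternate between cases (c) and (d) and stay off. In particular, the circuit input equals $s_l$ throughout the epoch.

By Lemma 1, a plain unit is on exactly when its target is $1$ at both the current and the previous time. A gate at depth $i$ thus has its correct value from $i$ steps after the start of the epoch. At the last time of the epoch, $\bar f=\mathcal C(s_l)=s_{l+1}$.

At that time $\sigma_{k_0}=-1$, so the signal of both $X_i^0$ and $X_i^1$ is $1-2\bar f_i$. A bank unit that is off has state $\{x\}$. It moves to $\{x,b\}$ by case (b) if $\bar f_i=1$, and to $\{b\}$ by case (c) otherwise.

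At the next time, the counter has $\bar q_{k_0}=1$ if $l$ is even, and $\bar q_k=1$ for some $k>k_0$ if $l$ is odd. Suppose $l+1<2^{k_1}$. Then bank $l\bmod2$ has target $-1$ and is off, while the other bank has target $1$ and spells $s_{l+1}$. All bank signals are negative, so the units that are off move to $\{x\}$ by case (b) or (d). This proves the claim.

**The end of the run.** After the last of these epochs, $u_K$ turns on and stays on. From then on, all bank targets and signals are negative. Every bank unit is off, moves to $\{x\}$, and remains there by case (b).

At all times, at most one of $X_i^0$ and $X_i^1$ is on. Hence the targets of the gates and of $o$ are always $1$ or negative. Lemma 1 applies at every step, and $o$ enters some working set exactly when some $s_l$ has first bit $1$.

By Theorem 1 with $T=\infty$, this happens exactly when the weight of $o$ is nonzero at some iterate. The network, $B$ and the dataset are all computable in polynomial time. ∎

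### 5.3 Communication rounds

**Corollary 1.** *Give each of $p$ partitions a copy of the dataset in Theorem 2. Run proxCSL from zero with exact subproblems, a standard line search, damping at most $\alpha_0$, and at most $S$ outer steps per round. Then more than $2^K/S$ rounds are needed to come within $1/500$ of the optimal global objective.*

*Proof.* The gradient correction is zero in every round. The outer steps of all rounds therefore form one run in the sense of Definition 1, and Theorem 2 applies. ∎

The local objective here equals the global one, so the delay comes from the solver alone. The divergence test of [1] does not detect it. That test looks for a drop in the surrogate that the local objective does not share, and here the surrogate is the local objective plus a nonnegative term that vanishes at the center.

The bound also holds at the default damping $\alpha=10^{-4}$ of [1] if the features are not normalized. Multiplying the features and the penalty by an integer at least $\alpha_0^{-1/2}$ permits every $\alpha\le1$ and keeps the bit length polynomial.

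## 6 Conclusion

We have shown that the convergence guarantee for the proxCSL solver cannot be improved to a step bound polynomial in the input size. With exact subproblems, small damping and a standard line search, the solver can need exponentially many steps to reach constant accuracy. Its sequence of supports can carry out any polynomial-space computation.

The examples are adversarial and use an exponentially small penalty, so they do not conflict with the experiments in [1]. Our proofs do not cover truncated inner solves, fixed-precision arithmetic, larger damping, or rules that shorten a full step even when it is the best available. Whether some schedule of step sizes and damping makes the solver polynomial is a question we leave open.
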